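\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\renewcommand{\d}{\,\mathrm{d}}

\title{Asynchronous Stochastic Approximation with Euclidean Contractions: a Sharp Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how strongly a map of $\R^K$ must contract the Euclidean norm for its stochastic approximation to converge under every asynchronous schedule. If the relative update rates lie in $[\varepsilon,1]$, as in the differential inclusion of Perkins and Leslie, the critical contraction modulus is
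\[
(1+o(1))\frac{\pi}{2\log N},\qquad N=\min\{K,1/\varepsilon\}\to\infty .
\]
This includes $\varepsilon=0$, where an adversary may choose the order and frequency of the updates. The map may be nonlinear and the iterates are not assumed to be bounded. The maximum-norm theory requires a modulus of order $K^{-1/2}$, and no Lyapunov function common to all contractions can improve on the order $N^{-1/2}$. The proof uses an oscillation inequality for whole trajectories instead. As an application we find the corresponding threshold for stochastic fictitious play in network games with arbitrary revision times.
\end{abstract}

\section{Introduction}

In many learning algorithms the components of an estimate are revised at different times, and the user does not control which is revised next. A general process of this kind is
\begin{equation}\label{SA}
x_{n+1}(i)=x_n(i)+a_n(i)\big[F_i(x_n)+V_{n+1}(i)\big],\qquad i=1,\dots,K,
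\end{equation}
where $F$ is the mean field, $V_{n+1}$ is noise, and the step size $a_n(i)$ is zero when component $i$ is idle. Building on Borkar \cite{Borkar} and Bena\"{\i}m, Hofbauer and Sorin \cite{BHS}, Perkins and Leslie \cite{PL} study such processes through the differential inclusion
\begin{equation}\label{DI}
\frac{dx}{dt}\in\Omega^\varepsilon_K\cdot F(x),\qquad
\Omega^\varepsilon_K:=\{\mathrm{diag}(\omega_1,\dots,\omega_K);\ \omega_i\in[\varepsilon,1]\}.
\end{equation}
Their convergence result assumes that \eqref{DI} has a global attractor. This leaves the question of which mean fields keep their synchronous behaviour when the rates are allowed to vary.

Two classes are standard: gradient fields, and fields $F(x)=T(x)-x$ where $T$ contracts a weighted maximum norm (see Borkar \cite[Chapter 7]{BorkarBook} and Bertsekas and Tsitsiklis \cite{BT}). For the second class Tsitsiklis \cite{Tsitsiklis} proves convergence under essentially arbitrary schedules. However, maps arising from monotone operators, or from games with interactions of both signs, naturally contract the Euclidean norm. Here convergence is known when components are sampled from a fixed distribution; see Combettes and Pesquet \cite{CP}, Peng et al.\ \cite{ARock} and Feyzmahdavian and Johansson \cite{FJ}.

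For general schedules we know of two sufficient conditions on the Euclidean modulus $\beta$. If $\beta<K^{-1/2}$ then $T$ also contracts the maximum norm. If $\beta<2\sqrt\varepsilon/(1+\varepsilon)$ then, by the Kantorovich inequality, the distance to the fixed point decreases along \eqref{DI}. Both have order $N^{-1/2}$ at best, where $N=\min\{K,1/\varepsilon\}$. For iterations which use outdated values, the theorem of Chazan and Miranker \cite{CM}, applied to a Hadamard matrix, shows that $K^{-1/2}$ cannot be improved.

We show that for \eqref{SA} and \eqref{DI} the true threshold is far larger. The critical modulus $\beta^*$ satisfies
\begin{equation}\label{main}
\frac{1}{\beta^*(K,\varepsilon)}=\frac{2}{\pi}\log N+O(\log\log N).
\end{equation}
Thus a contraction of modulus $\beta$ tolerates every schedule in dimensions up to $\exp((1+o(1))\pi/(2\beta))$, rather than $\beta^{-2}$. In every dimension it tolerates a ratio of update rates of the same exponential size.

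A logarithm is familiar from cyclic orders. There one sweep is governed by the triangular part of a matrix, whose norm was studied by Kwapie\'n and Pe{\l}czy\'nski \cite{KP} and Mathias \cite{Mathias}. Oswald \cite{Oswald} and Oswald and Zhou \cite{OZ} apply this to relaxation methods, and our lower bound uses a matrix of the same Hilbert type. The main contribution here is the matching convergence theorem. An arbitrary schedule has no sweeps, and one component may oscillate any number of times, on any scale, before another moves. It follows from \eqref{main} that neither this freedom nor nonlinearity changes the leading constant.

Section \ref{sec:back} introduces the functionals of paths which we need. Section \ref{sec:main} states the main result and proves convergence, and Section \ref{sec:sharp} proves sharpness. Section \ref{sec:game} treats learning in a network game. The proofs of the lemmas and of the two principal estimates are collected in an appendix.

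\section{Background}\label{sec:back}

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, $r_+=\max\{r,0\}$ and $r_-=(-r)_+$. A \emph{path} is a bounded measurable function from $\mathbb Z$ or $\R$ to $\R^K$ which vanishes outside a bounded set. A finite sequence $z_0,\dots,z_n$ is regarded as a path by setting all its other values to zero. We measure paths in two ways, one suited to asynchronous updating and the other to Euclidean contraction.

\subsection{Variation of the Components}

For a scalar path $f$ and $c\ge0$ let
\[
\Theta_c(f):=\sup\sum_j\big(|f(t_{j+1})-f(t_j)|-c\big)_+,\qquad
[f]^2:=\sup\sum_j|f(t_{j+1})-f(t_j)|^2,
\]
where the suprema are over finite increasing sequences of times. These are the truncated variation of {\L}ochowski \cite{Loch} and the squared $2$-variation. For a vector path $z$ define $\Theta_c(z)$ and $[z]^2$ by summing over the components. Both functionals are convex, and $[\cdot]$ is a norm. Neither increases when each component undergoes its own nondecreasing change of time.

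For a square-integrable random sequence $z_0,\dots,z_n$ and $M\ge2$ put
\[
\theta_c(z):=\E\,\Theta_c(z),\qquad
\cN_M(z)^2:=\sup_{b>0}\ 2\int_b^{Mb}\theta_c(z)\d c .
\]
The function $c\mapsto\theta_c(z)$ is convex, nonincreasing and integrable on $(0,\infty)$. The functional $\cN_M^2$ is even, convex and homogeneous of degree two, so $\cN_M$ is a seminorm. Integrating over $[c/2,c]$, and splitting a long interval into shorter ones, gives respectively
\begin{equation}\label{Nfacts}
c\,\theta_c(z)\le\cN_M(z)^2,\qquad \cN_{M^j}(z)\le\sqrt j\,\cN_M(z)\quad(j\in\mathbb N).
\end{equation}
These seminorms are localised relatives of the interpolation norms of Pisier and Xu \cite{PX87,PX88}. The nearly Euclidean geometry of those spaces (see Pisier \cite{Pisier}) is a linear antecedent of Proposition \ref{key} below.

We use a form of the classical jump inequality for martingales; see \cite{PX88} and Mirek, Stein and Zorin-Kranich \cite{MSZ}.

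\begin{lemma}\label{mart}
If $m_0,\dots,m_n$ is a square-integrable martingale in $\R^K$, then $\theta_c(m)\le4\E\|m_n\|^2/c$ for all $c>0$.
\end{lemma}

\subsection{Euclidean Increments}

For a path $z$ on $\R$ and $h>0$ let
\[
\Delta_hz(t):=z(t+h)-z(t),\qquad D_h(z):=\frac1h\int_\R\|\Delta_hz(t)\|^2\d t .
\]
If $T$ is $\beta$-Lipschitz and $T(0)=0$, then $D_h(T(z))\le\beta^2D_h(z)$. Averaging over the lattices $s+h\mathbb Z$, $0\le s<h$, gives
\begin{equation}\label{lattice}
\frac1h\int_\R\sum_i\big(|\Delta_hz_i(t)|-c\big)_+\d t\le\Theta_c(z),\qquad D_h(z)\le[z]^2 .
\end{equation}
The next lemma is the standard duality behind the comparison of variation norms with Besov norms (see Bergh and Peetre \cite{BP}). We need its explicit constant.

\begin{lemma}\label{fourier}
Let $f,g$ be paths on $\R$. Suppose that $f$ is continuous and of bounded variation, and that $g$ has finitely many discontinuities. Then
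\[
\Big|\int_\R\langle g,\mathrm df\rangle\Big|\le\frac1\pi\int_0^\infty\sqrt{D_h(f)D_h(g)}\,\frac{\mathrm dh}{h}.
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}.

\section{Asynchronous SA with Euclidean Contractions}\label{sec:main}

\subsection{Main Result}

Fix $\varepsilon\in[0,1]$ and let $N=\min\{K,1/\varepsilon\}$, with $N=K$ if $\varepsilon=0$. The assumptions (A1)--(A3) are listed in Section \ref{sec:assump}. In them $F(x)=T(x)-x$, where $T$ is a Euclidean contraction with modulus $\beta$ and fixed point $x^*$.

\begin{theorem}\label{conv}
There is an absolute constant $C_0$ with the following property. Assume (A1), and suppose that either
\begin{align}
&K\ge3\quad\text{and}\quad\frac1\beta\ge\frac2\pi\log K+C_0\log\log K,\qquad\text{or}\label{C1}\\
&\varepsilon>0\quad\text{and}\quad\frac1\beta\ge\frac2\pi\log\frac1\varepsilon+6.\label{C2}
\end{align}
Then every process \eqref{SA} satisfying (A2) and (A3) converges to $x^*$ with probability 1. If $\varepsilon>0$, then $x^*$ is globally asymptotically stable for \eqref{DI}.
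\end{theorem}

\begin{theorem}\label{sharp}
There are absolute constants $C_1,N_0$ such that, whenever $N\ge N_0$, there is a skew-symmetric $K\times K$ matrix $T$ with
\[
\frac1{\|T\|}\ge\frac2\pi\log N-C_1\log\log N
\]
for which a noise-free process satisfying (A1)--(A3) is bounded and stays bounded away from $x^*=0$. If $\varepsilon>0$, the same is true of a solution of \eqref{DI}.
\end{theorem}

Let $\beta^*(K,\varepsilon)$ be the supremum of the moduli for which (A1)--(A3) imply almost sure convergence to $x^*$. The two theorems give the following.

\begin{corollary}
As $N\to\infty$, \eqref{main} holds uniformly in $K$ and $\varepsilon$. For $\varepsilon>0$ the critical modulus for global asymptotic stability of \eqref{DI} satisfies the same formula.
\end{corollary}

\begin{remark}
No argument with a single Lyapunov function can prove Theorem \ref{conv}. Let $k=\lfloor N\rfloor$ and $z=e_1+\dots+e_k$. For $i\le k$ the matrix $T^i=(1+(k-1)\varepsilon)e_iz^\top/k$ has norm at most $2/\sqrt k$. Give component $i$ rate $1$ and the others rate $\varepsilon$. The resulting velocity at $z$ is $\varepsilon(ke_i-z)$, and these $k$ velocities sum to zero. Hence no $C^1$ function has negative derivative along \eqref{DI}, away from the origin, for all linear contractions of modulus $2/\sqrt k$.
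\end{remark}

\subsection{Assumptions}\label{sec:assump}

The initial point $x_0$ is deterministic, and $\{\cF_n\}$ is a filtration to which $x_n$ and $V_n$ are adapted. Write $\bar a_n:=\max_ia_n(i)$.

\begin{itemize}
\item[(A1)] $F(x)=T(x)-x$, where $\|T(x)-T(y)\|\le\beta\|x-y\|$ for all $x,y\in\R^K$, and $0<\beta<1$.
\item[(A2)] Each $a_n(i)\in[0,1]$ is $\cF_n$-measurable. Almost surely, for every $i$,
\begin{itemize}
\item[(a)] $\sum_na_n(i)=\infty$ and $\sum_na_n(i)^2<\infty$;
\item[(b)] $a_n(i)\ge\varepsilon\bar a_n$ for all $n$.
\end{itemize}
\item[(A3)] $\E[V_{n+1}|\cF_n]=0$ and $\E[\|V_{n+1}\|^2|\cF_n]\le\Gamma(1+\|x_n\|^2)$ for a constant $\Gamma$.
\end{itemize}

When $\varepsilon=0$, (A2)(b) is empty, and the conditions on steps and noise are of the kind used in \cite{Tsitsiklis}. They cover $a_n(i)=\alpha(\nu_{n+1}(i))\mathbb I_{\{i\in\bar I_{n+1}\}}$, where $\alpha$ is a Robbins--Monro sequence, $\bar I_{n+1}$ is the set of updated components and $\nu_{n+1}(i)$ counts the updates of $i$. We include $\bar I_{n+1}$ in $\cF_n$. It may depend on the entire past, provided that every component is selected infinitely often.

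The case $\varepsilon>0$ covers a common step size with random selection, when the conditional selection probabilities are within a factor $1/\varepsilon$ of each other. One includes these probabilities in $a_n(i)$ and moves the selection error into $V_{n+1}$. Weighted Euclidean norms are covered by rescaling the components. From now on we translate so that $x^*=0$.

\subsection{Oscillation of Asynchronous Updates}

Fix a horizon $n$ and steps $a_k(i)\in[0,1]$. For a sequence $f_0,\dots,f_n$ define $y=\Phi f$ on the same horizon by
\[
y_0=0,\qquad y_{k+1}(i)=(1-a_k(i))y_k(i)+a_k(i)f_k(i).
\]
Let $\|f\|_a^2:=\sum_{k\le n}\sum_ia_k(i)f_k(i)^2$. Each component of $\Phi f$ is an average of time changes of that component of $f$, which leads to the following.

\begin{lemma}\label{filter}
For every choice of steps,
\begin{itemize}
\item[(i)] $\Theta_c(\Phi f)\le\Theta_c(f)$ and $[\Phi f]\le[f]$;
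\item[(ii)] $\|\Phi f\|_a\le\|f\|_a$, $\ [\Phi f]\le2\|f\|_a$ and $\|\Phi f-f\|_a\le[f]$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:lemmas}.
\end{proof}

So updating cannot create oscillation. The central estimate says that a Lipschitz map can amplify it only logarithmically, whatever the horizon.

\begin{proposition}\label{key}
There are absolute constants $K_0,C_2$ such that the following holds. Let $K\ge K_0$, $L=\log K$ and $2\le M\le e^{3L^2}$. If $T:\R^K\to\R^K$ is $1$-Lipschitz and $T(0)=0$, then every square-integrable random sequence $x_0,\dots,x_n$ satisfies
\[
\cN_M(T(x))\le\Lambda\,\cN_{K^2M}(x),\qquad\Lambda:=\frac2\pi L+C_2\log L .
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:key}.
\end{proof}

Together these show that the asynchronous process obeys the same type of inequality as a martingale.

\begin{corollary}\label{osc}
Assume (A1) and \eqref{C1}. Let $m_0,\dots,m_n$ be a square-integrable martingale and let $a_k(i)\in[0,1]$ be arbitrary random steps. If $x_0=m_0$ and
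\[
x_{k+1}(i)=x_k(i)+a_k(i)F_i(x_k)+m_{k+1}(i)-m_k(i),
\]
then, for an absolute constant $C$ and all $c>0$,
\[
\theta_c(x)\le C(\log K)^4\,\E\|m_n\|^2/c .
\]
\end{corollary}

\begin{proof}
By adding zero components and enlarging $C_0$, we may assume that $K$ exceeds any given absolute constant. We may also choose $C_0$ so that \eqref{C1} implies $\beta\Lambda\le q:=1-(\log L)/L$.

Put $Q^2=\E\|m_n\|^2$, $J=\lceil L\rceil$ and $s_j=\cN_{K^{2j}}(x)$, which is finite. The recursion can be written as $x=m+\Phi(T(x)-m)$. For $j\le J$ we have $K^{2j}\le e^{3L^2}$, so Lemma \ref{mart} gives $\cN_{K^{2j}}(m)\le5LQ$. Lemma \ref{filter}(i) holds on each sample path. Combining it with Proposition \ref{key}, applied to $T/\beta$, gives
\[
s_j\le q\,s_{j+1}+10LQ,\qquad j=1,\dots,J .
\]
Now $q^J\le1/L$, and $s_{J+1}\le\sqrt{J+1}\,s_1$ by \eqref{Nfacts}. Hence $s_1\le s_1/2+10JLQ$. The first inequality in \eqref{Nfacts} completes the proof.
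\end{proof}

When the rates are comparable there is an estimate which does not involve the dimension.

\begin{proposition}\label{ratio}
Assume (A1), (A2)(b) and \eqref{C2}. There is $C_3=C_3(\beta,\varepsilon)$ such that the noise-free process, on any horizon $n$, satisfies
\[
[x]\le C_3\|x_0\|,\qquad\varepsilon\sum_{k\le n}\bar a_k\|x_k\|^2\le C_3^2\|x_0\|^2 .
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:ratio}.
\end{proof}

\subsection{Proof of Theorem \ref{conv}}

Write $\xi_{n+1}(i)=a_n(i)V_{n+1}(i)$. By induction $\E\|x_n\|^2<\infty$ for each $n$.

\emph{The process under \eqref{C1}.} Fix $n_0$ and $R,\eta>0$. Let $\rho$ be the first $n\ge n_0$ at which $\|x_n\|>R$ or $\sum_{k=n_0}^n\bar a_k^2>\eta$. Corollary \ref{osc} applies to $\{x_{n\wedge\rho}\}_{n\ge n_0}$ on every horizon, with
\[
\E\|m_n\|^2\le Q^2:=\E\|x_{n_0}\|^2+\eta\Gamma(1+R^2).
\]
By monotone convergence the stopped sequence almost surely has finite truncated variation for every $c>0$, so it converges.

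If its norm ever exceeds $R$, then some component exceeds $2c$ in modulus, where $c=R/(2\sqrt K)$. Since paths are extended by zero, $\Theta_c\ge c$ on this event. By Markov's inequality the event has probability at most $C_KQ^2/R^2$, where $C_K$ depends only on $K$. Therefore
\[
\mathbb P(x_n\text{ does not converge})\le\mathbb P\Big(\sum_{k\ge n_0}\bar a_k^2>\eta\Big)+C_KQ^2/R^2 .
\]
Letting $R\to\infty$, then $n_0\to\infty$, and then $\eta\to0$ shows that $x_n$ has an almost sure limit $x_\infty$.

The conditional variances of the $\xi_n$ are now almost surely summable, so $\sum_n\xi_n$ converges. By \eqref{SA}, so does $\sum_na_n(i)F_i(x_n)$. Since $\sum_na_n(i)=\infty$, we obtain $F(x_\infty)=0$, that is, $x_\infty=0$.

\emph{The process under \eqref{C2}.} Let $H=4C_3^4/\varepsilon$. Consider a noise-free process after its steps $\bar a_k$ have summed to at least $H$. By the second bound in Proposition \ref{ratio}, it has visited a point of norm at most $\|x_0\|/(2C_3)$. Restarting there and using $\max_k\|x_k\|\le[x]$ shows that its present norm is at most $\|x_0\|/2$.

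Let $R_n=1+\max_{k\le n}\|x_k\|$. By (A2) and (A3), $\sum_n\xi_{n+1}/R_n$ converges almost surely. Summation by parts then gives
\[
\Big\|\sum_{j=k}^{l-1}\xi_{j+1}\Big\|\le\delta_kR_l\qquad(l>k),
\]
with $\delta_k\to0$. Divide time into blocks $[n_j,n_{j+1})$ on which the sum of the $\bar a_k$ lies in $[H,H+1]$. On each block compare $x$ with the noise-free process which starts at $x_{n_j}$ and uses the same realised steps. As $F$ is $2$-Lipschitz, Gronwall's inequality bounds their difference at time $l\le n_{j+1}$ by $e^{2(H+1)}\delta_{n_j}R_l$. Thus $r_n=\|x_n\|/R_n$ satisfies
\[
r_{n_{j+1}}\le\tfrac12r_{n_j}+o(1),\qquad\max_{n_j\le l\le n_{j+1}}r_l\le C_3r_{n_j}+o(1).
\]
Hence $r_n\to0$. If $R_n$ were unbounded then $r_n$ would tend to $1$ along the record times of $\|x_n\|$. So $R_n$ is bounded and $x_n\to0$.

\emph{The inclusion.} A solution satisfies $\dot x_i=\omega_i(t)F_i(x)$ with measurable $\omega_i(t)\in[\varepsilon,1]$. The noise-free processes with $a_k(i)=\int_{k\delta}^{(k+1)\delta}\omega_i(t)\d t$ satisfy (A2)(b). By Gronwall's inequality they converge locally uniformly to this solution as $\delta\to0$. Under either condition they satisfy
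\[
\Theta_c(x)\le C\|x_0\|^2/c,
\]
with $C$ independent of $\delta$ and of the horizon. This follows from Corollary \ref{osc}, or from Proposition \ref{ratio} and $(r-c)_+\le r^2/(4c)$. The bound passes to the limit. Taking $c=\|x_0\|$ gives Lyapunov stability, and finiteness for every $c$ shows that $x(t)$ converges. Since $\omega_i\ge\varepsilon$, the limit is a zero of $F$. \hfill$\square$

\section{Sharpness of the Threshold}\label{sec:sharp}

\subsection{Notation}

For $k\ge3$ extend vectors in $\R^k$ to all integer indices by $x(i+k)=-x(i)$. Define
\[
(Sx)(i):=\sum_{l=1}^{k-1}\frac{x(i-l)}{k\sin(\pi l/k)},\qquad
\Sigma_k:=\sum_{l=1}^{k-1}\frac1{k\sin(\pi l/k)}\ge\frac2\pi\log\frac k2 .
\]
The inequality follows from $\sin t\le t$ by pairing $l$ with $k-l$. The matrix $S$ has zero diagonal and off-diagonal entries $1/(k\sin(\pi(i-j)/k))$, so it is skew-symmetric.

For $p=1,\dots,k$, the vectors $x(j)=e^{\mathrm i\pi(2p-1)j/k}$ form an orthogonal basis of eigenvectors. The eigenvalues are
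\[
-\frac{\mathrm i}k\sum_{l=1}^{k-1}\frac{\sin((2p-1)\pi l/k)}{\sin(\pi l/k)}
=-\frac{\mathrm i}k\sum_{l=1}^{k-1}\sum_{|q|<p}e^{2\pi\mathrm iql/k}
=-\mathrm i\,\frac{k+1-2p}{k}.
\]
Hence $\|S\|\le1$.

\subsection{Proof of Theorem \ref{sharp}}

Let $\eta=1/\log N$ and $k=\lfloor N\eta^2\rfloor$. For large $N$ we have $\eta\le1/8$, $3\le k\le K$ and
\begin{equation}\label{drift}
6\varepsilon k\log(2/\eta)\le\eta .
\end{equation}
Take $T=(1+4\eta)S/\Sigma_k$, which satisfies the required bound on the norm. Let $\alpha_n=\eta/(6(n+1))$. On the other $K-k$ components take $T$ and $x_0$ to be zero and use the steps $\alpha_n$. These components remain zero.

Start at $x_0(1)=\dots=x_0(k)=-1$ and run phases $i=1,2,\dots$. During phase $i$, component $i$ (modulo $k$) receives the step $\alpha_n$ and the other $k-1$ receive $\varepsilon\alpha_n$. The phase ends as soon as $x(i)\ge1$. We claim that throughout phase $i$,
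\begin{equation}\label{tube}
|x(i-l)-1|\le\eta\quad(1\le l<k),\qquad|x(i)|\le1+\eta .
\end{equation}

This holds initially, and we argue by induction on $n$. While it holds, every component of $F$ has modulus at most $3$, and
\[
(Tx)(i)\ge(1+4\eta)(1-\eta)\ge1+2\eta .
\]
So $x(i)$ increases during its phase, and each step multiplies the gap $1+2\eta-x(i)$ by at most $1-\alpha_n$. The gap starts below $3$ and the phase ends when it is at most $2\eta$. The phase is therefore finite, and its steps sum to at most $\log(3/(2\eta))+\eta/6\le\log(2/\eta)$.

At the end of the phase $x(i)\in[1,1+\eta/2]$. Over the following $k-1$ phases it moves by at most $3\varepsilon k\log(2/\eta)\le\eta/2$, by \eqref{drift}. The same bound applies to a component which is waiting for its first phase. This completes the induction.

By \eqref{tube} the process is bounded and bounded away from zero. In each of its phases a component moves by at least $2-\eta$, so its steps sum to at least $1/2$. Hence (A2) holds, also when $\varepsilon=0$.

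The same argument applies to any constant step $\alpha\le\eta/6$. As $\alpha\to0$, a subsequence of the interpolated processes converges locally uniformly, and their rates converge weakly to functions with values in $[\varepsilon,1]$. The limit solves \eqref{DI} and satisfies $1-\eta\le\max_i|x_i(t)|\le1+\eta$ for all $t$. \hfill$\square$

\begin{remark}
Suppose that $-F$ is $\mu$-strongly monotone and $\ell$-Lipschitz, and let $\kappa=\ell/\mu$. Then $x+(\mu/\ell^2)F(x)$ is a contraction with modulus $(1-\kappa^{-2})^{1/2}$. The skew-symmetric example has $\kappa=(1+\|T\|^2)^{1/2}$. Hence the critical condition number for stability of \eqref{DI}, over all strongly monotone fields, is $1+(1+o(1))\pi^2/(8\log^2N)$.
\end{remark}

\section{An Application: Learning in a Network Game}\label{sec:game}

Consider $K$ players with actions $\sigma(i)\in\{-1,1\}$. Player $i$ receives $\sigma(i)(b+G\sigma)(i)$, where $b\in\R^K$ and the interaction matrix $G$ has zero diagonal. No symmetry or sign pattern is assumed. Against mean actions $x$, the logit response with precision $\lambda>0$ has mean
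\[
T_i(x)=\tanh\big(\lambda(b+Gx)(i)\big).
\]
The fixed points of $T$ are the logit equilibria.

We use stochastic fictitious play, due to Fudenberg and Kreps \cite{FK}, with asynchronous revisions. At stage $n+1$ a set of players $\bar I_{n+1}$ is selected, possibly by an adversary who has seen all earlier play. Each selected player draws an action from the logit response to $x_n$. The belief $x_n(i)$ is the average of a prior $x_0(i)\in[-1,1]$ and the actions which $i$ has played so far. Call the selection rule \emph{fair} if almost surely every player is selected infinitely often.

\begin{corollary}
Let $K\ge3$.
\begin{itemize}
\item[(i)] If $\lambda\|G\|\le\big(\frac2\pi\log K+C_0\log\log K\big)^{-1}$, then under every fair rule the beliefs converge almost surely to the unique logit equilibrium.
\item[(ii)] If $\lambda>\pi/(2\log(K/2))$, then there are a zero-sum game with $\|G\|\le1$, a prior and a fair rule for which, almost surely, no player's belief converges.
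\end{itemize}
\end{corollary}

\begin{proof}
The beliefs satisfy \eqref{SA} with bounded noise and $a_n(i)=\mathbb I_{\{i\in\bar I_{n+1}\}}/(\nu_{n+1}(i)+1)$. The map $T$ is $\lambda\|G\|$-Lipschitz. Theorem \ref{conv} with $\varepsilon=0$ gives (i).

For (ii) use the notation of Section \ref{sec:sharp} with $k=K$. Take $G=S$, $b=0$ and $x_0=(-1,\dots,-1)$. The game is zero-sum because $S$ is skew-symmetric. Since $\lambda\Sigma_K>1$, there is $r\in(0,1)$ with $\tanh(\lambda\Sigma_Kr)>r$.

In phase $i$ select only player $i$ (modulo $K$), until $x(i)\ge r$. By induction the beliefs $x(i-l)$, $1\le l<K$, are fixed and at least $r$ during this phase. With the same sign convention for actions, the actions played are conditionally independent and identically distributed with mean greater than $r$. By the strong law the phase ends. The rule is therefore fair, and every belief crosses $[-r,r]$ infinitely often.
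\end{proof}

For example, suppose that the off-diagonal entries of $G$ are $\pm K^{-1/2}$ and that $\|G\|$ is bounded, as is typical for random signs. Contraction in a weighted maximum norm, through the usual bound $\lambda|G_{ij}|$ on the derivatives, needs $\lambda=O(K^{-1/2})$. Part (i) allows $\lambda$ of order $1/\log K$.

\section{Summary}

The amount of Euclidean contraction needed to withstand asynchronous updating is logarithmic in the smaller of the dimension and the ratio of the update rates, and the leading constant is $\pi/2$. Below this threshold the process converges under the usual conditions on steps and noise, with no Markov structure and no assumption of boundedness. Above it a linear map and a cyclic schedule already suffice for failure.

The results concern single-valued mean fields and unbiased observations of the current iterate. We have not determined the second-order term in \eqref{main}. Nor do we claim that the schedules of Section \ref{sec:sharp} belong to the narrower class of controlled Markov chains used in \cite{PL}.

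\appendix
\section{Omitted Proofs}

\subsection{Elementary Estimates}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{mart}]
It suffices to treat one component. In a sum defining $\Theta_c(m)$, at most two nonzero increments have an endpoint outside $\{0,\dots,n\}$. Together they contribute at most $\max_km_k^2/(2c)$. By Doob's inequality this has expectation at most $2\E m_n^2/c$.

For the other increments let $\rho_0=0$, and let $\rho_{j+1}$ be the first $k>\rho_j$, $k\le n$, with $|m_k-m_{\rho_j}|>c/2$, or $\infty$ if there is none. The sequence equal to $m_{\rho_j}$ on $[\rho_j,\rho_{j+1})$ is within $c/2$ of $m$. So the remaining contribution is at most the total variation of this sequence on $\{0,\dots,n\}$, which is at most
\[
\frac2c\sum_j(m_{\rho_{j+1}\wedge n}-m_{\rho_j\wedge n})^2 .
\]
By orthogonality of the increments this also has expectation at most $2\E m_n^2/c$.
\end{proof}

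\begin{proof}[Proof of Lemma \ref{fourier}]
For smooth paths, Plancherel's theorem bounds the left side by $(2\pi)^{-1}\int|\omega|\,\|\hat f(\omega)\|\,\|\hat g(\omega)\|\d\omega$. Substitute
\[
|\omega|=\frac1\pi\int_0^\infty|e^{\mathrm i\omega h}-1|^2\,\frac{\mathrm dh}{h^2},
\]
and apply the Cauchy--Schwarz inequality in $\omega$ for each $h$.

In general, convolve both paths with an even mollifier $\chi$. This does not increase $D_h$. The pairing becomes $\int\langle g*\chi*\chi,\mathrm df\rangle$, which converges to the original pairing by dominated convergence, because $\mathrm df$ has no atoms.
\end{proof}

\begin{proof}[Proof of Lemma \ref{filter}]
Again we treat one component. Mark each index $k$ independently with probability $a_k$. For $0\le k\le n$ let $\sigma(k)$ be the last marked index before $k$, or $-1$ if there is none. For other $k$ let $\sigma(k)=k$. Then $\sigma$ is nondecreasing and $y_k=\E f_{\sigma(k)}$, where the expectation is over the marks. Convexity gives (i).

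For (ii), convexity gives $y_{k+1}^2\le(1-a_k)y_k^2+a_kf_k^2$. Continuing the recursion for one more step and summing yields $\|y\|_a\le\|f\|_a$.

The same one-step inequality holds for the squared positive and negative parts. Thus the path $y_\pm^2$ has upward variation at most $\sum_ka_k(f_k)_\pm^2$. It starts and ends at zero, so its total variation is at most twice this. Since
\[
(p-q)^2\le2|p_+^2-q_+^2|+2|p_-^2-q_-^2|,
\]
we obtain $[y]^2\le4\|f\|_a^2$.

Finally let $v_k$ be the squared $2$-variation of $f$ on $(-\infty,k]$. Then $v_{-1}=0$, and $(f_k-f_j)^2\le v_k-v_j$ for $j\le k$. Let $z_0=0$ and $z_{k+1}=(1-a_k)z_k+a_kv_k$ for $0\le k\le n$. For such $k$ we have $z_k=\E v_{\sigma(k)}$, so $(f_k-y_k)^2\le v_k-z_k$. Hence
\[
\|y-f\|_a^2\le\sum_{k\le n}a_k(v_k-z_k)=z_{n+1}\le[f]^2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{key}}\label{app:key}

We express the oscillation of $T(x)$ as a pairing with a dual path. We then choose a clock in which oscillations of size $c$ matter only at lags between about $c^2$ and $Kc^2$, and apply Lemma \ref{fourier}. Below, $C$ denotes absolute constants and $K$ is sufficiently large.

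Put $u=T(x)$, $U=\cN_M(u)$ and $X=\cN_{K^2M}(x)$. We may assume that $U>X$. The function $b\mapsto\int_b^{Mb}\theta_c(u)\d c$ is continuously differentiable and tends to zero at $0$ and at $\infty$, so it has a maximiser $b$. Replacing $x$ by $x/b$ and $T$ by $T(b\,\cdot)/b$, we may take $b=1$. Maximality and the first-order condition give
\begin{equation}\label{foc}
U^2=2\int_1^M\theta_c(u)\d c,\qquad M\theta_M(u)=\theta_1(u).
\end{equation}

\emph{Step 1: the dual path.} Fix a sample point and a component $f=u(i)$. The quantity $\Theta_c(f)$ is the maximum of $\sum_j(|f_{t_j}-f_{s_j}|-c)$ over the finitely many families
\[
-1\le s_1<t_1\le s_2<t_2\le\dots\le n+1,
\]
including the empty family. For each $c$ choose the first maximising family in a fixed list, and let $n_c$ be its number of intervals. This choice is measurable, and $n_c=-\frac{d}{dc}\Theta_c(f)$ for all but finitely many $c$.

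Let $\phi^c_k=\mathrm{sign}(f_{t_j}-f_{s_j})$ for $s_j\le k<t_j$, and $\phi^c_k=0$ elsewhere. Then $\phi^c$ has total variation at most $2n_c$, and
\[
\sum_k\phi_k^c(f_{k+1}-f_k)=\Theta_c(f)+cn_c .
\]
Define $\phi(i)=\int_1^M\phi^c\d c$. Integrating by parts, summing over $i$ and using \eqref{foc} gives
\begin{equation}\label{pair}
\E\sum_k\langle\phi_k,u_{k+1}-u_k\rangle=2\int_1^M\theta_c(u)\d c+\theta_1(u)-M\theta_M(u)=U^2 .
\end{equation}

For $1\le c\le M$ split the integral defining $\phi(i)$ at $c$. The first part is bounded by $c-1$. The second has total variation at most $2\int_c^Mn_s\d s\le2\Theta_c(f)$. Hence $\Theta_{2(c-1)}(\phi)\le2\Theta_c(u)$. Also $\Theta_s(\phi)=0$ for $s\ge2(M-1)$. With \eqref{Nfacts}, it follows that
\begin{equation}\label{phi}
2\int_0^\infty\theta_c(\phi)\d c\le4U^2,\qquad\theta_0(\phi)\le2U^2,\qquad|\phi_k(i)|\le M .
\end{equation}

\emph{Step 2: the clock.} Interpolate the pair $(x,\phi)$ as follows. On $[2k,2k+1]$ hold $x=x_k$ and move $\phi$ linearly from $\phi_{k-1}$ to $\phi_k$. On $[2k+1,2k+2]$ hold $\phi=\phi_k$ and move $x$ linearly from $x_k$ to $x_{k+1}$. The sum in \eqref{pair} then equals $\int\langle\phi,\mathrm dT(x)\rangle$. Linear interpolation is an average of nondecreasing time changes, so it does not increase $\Theta_c$. We continue to write $\theta_c(x)$ and $\theta_c(\phi)$ for the values of the discrete paths.

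Let $\Theta_c(\cdot\,;s)$ be the truncated variation using only times up to $s$. Put $B=KM$ and
\[
\tau(s):=\int_0^B\min\{c,1\}\big(\Theta_c(x;s)+\Theta_c(\phi;s)\big)\d c .
\]
For a scalar path $f$ and $s<s'$, the difference $\Theta_c(f;s')-\Theta_c(f;s)$ lies between $(|f(s')-f(s)|-c)_+$ and the total variation of $f$ on $[s,s']$. Thus $\tau$ is continuous and nondecreasing. Moreover, if a component of $x$ or $\phi$ changes by $r>0$ in modulus between $s$ and $s'$, then
\[
\tau(s')-\tau(s)\ge\int_0^B\min\{c,1\}(r-c)_+\d c\ge\tfrac16\min\{r^3,r^2,Br\}.
\]
The last bound is direct for $r\le1$. It follows from $\min\{c,1\}\ge c/r$ on $[0,r]$ for $1\le r\le B$, and from convexity in $r$ for $r\ge B$.

Both paths are therefore constant wherever $\tau$ is constant. Reparametrise them by $\tau$, and extend them by zero outside $[0,\tau(\infty)]$. The new paths are continuous and of bounded variation. The pairing is unchanged and the truncated variations have not increased. In time $h$ every component now changes by at most
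\[
r(h):=\max\{(6h)^{1/3},(6h)^{1/2},6h/B\}.
\]
Finally, by \eqref{Nfacts}, \eqref{phi} and $B\le K^2M$,
\begin{equation}\label{time}
\E\tau(\infty)\le X^2+\tfrac12X^2+2U^2\le4U^2 .
\end{equation}

\emph{Step 3: a single lag.} For the reparametrised paths write $d_h(z)=(\E D_h(z))^{1/2}$. Since $T$ is $1$-Lipschitz, \eqref{pair}, Lemma \ref{fourier} and the Cauchy--Schwarz inequality give
\begin{equation}\label{dual}
U^2\le\frac1\pi\int_0^\infty d_h(x)\,d_h(\phi)\,\frac{\mathrm dh}h .
\end{equation}
If $|p|\le r(h)$ and $0\le\ell\le r(h)$, then
\[
|p|\le(|p|-\ell)_++\ell\,\mathbb I_{\{p\ne0\}},\qquad(|p|-\ell)_+^2=2\int_\ell^{r(h)}(|p|-c)_+\d c .
\]
Let $z$ be $x$ or $\phi$, and apply this to the components of $\Delta_hz$. These vanish outside a set of measure $2\tau(\infty)$. By Minkowski's inequality, \eqref{lattice} and \eqref{time},
\begin{equation}\label{lag}
d_h(z)\le\Big(2\int_\ell^{r(h)}\theta_c(z)\d c\Big)^{1/2}+\ell\sqrt{8K/h}\;U .
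\end{equation}
Set $\delta=L^{-3}$ and $\ell(h)=\delta\sqrt{h/(8K)}$. With $\ell=\ell(h)$, the second term in \eqref{lag} is $\delta U$. Denote the first by $A_h(z)$.

\emph{Step 4: the main range of lags.} Let $h_0=\delta^6$ and $h_1=KM^2/\delta^2$. For $h\in[h_0,h_1]$ we have $r(h)\le\sqrt{6h}/\delta$. In this range, $\ell(h)\le c\le r(h)$ therefore forces
\[
\delta^2c^2/6\le h\le8Kc^2/\delta^2 .
\]
This interval of lags has $\mathrm dh/h$-measure $L':=\log(48K/\delta^4)$. Moreover, all the values of $c$ which occur lie in $[\ell(h_0),\sqrt{6h_1}/\delta]$, whose endpoints have ratio $\sqrt{48}\,KM\delta^{-6}\le K^2M$. Fubini's theorem and \eqref{phi} now give
\[
\int_{h_0}^{h_1}A_h(x)^2\,\frac{\mathrm dh}h\le L'X^2,\qquad
\int_{h_0}^{h_1}A_h(\phi)^2\,\frac{\mathrm dh}h\le4L'U^2 .
\]
The restriction on $M$ gives $\delta^2\log(h_1/h_0)\le CL^{-4}$. Hence, using $X<U$,
\begin{align}
\int_{h_0}^{h_1}d_h(x)d_h(\phi)\,\frac{\mathrm dh}h
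&\le\big(\sqrt{L'}X+CL^{-2}U\big)\big(2\sqrt{L'}U+CL^{-2}U\big)\notag\\
&\le2L'XU+CL^{-3/2}U^2 .\label{middle}
\end{align}

\emph{Step 5: the remaining lags.} Write $h=h_0e^{-s}$ or $h=h_1e^s$, with $s>0$. In both cases $r(h)/\ell(h)\le\sqrt{48K}\,\delta^{-2}e^s\le Ke^s$. So $[\ell(h),r(h)]$ is covered by at most $2+s$ intervals with endpoint ratio $K^2M$, and \eqref{lag} gives
\[
d_h(x)\le C(1+s)^{1/2}U .
\]
For $h<h_0$, taking $\ell=0$ in \eqref{lag} and using \eqref{phi} gives
\[
d_h(\phi)^2\le2r(h)\theta_0(\phi)\le C\delta^2e^{-s/3}U^2 .
\]
For $h>h_1$, the bound $|\phi(i)|\le M$ and \eqref{time} give
\[
d_h(\phi)^2\le32KM^2U^2/h=32\delta^2e^{-s}U^2 .
\]
These two ranges contribute at most $C\delta U^2$ to \eqref{dual}. With \eqref{middle} we conclude that
\[
U^2\le\frac2\pi L'XU+CL^{-3/2}U^2 .
\]
Since $L'=L+12\log L+\log48$, the proposition follows. \hfill$\square$

\subsection{Proof of Proposition \ref{ratio}}\label{app:ratio}

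Here the natural clock of the process is sufficient. Discard any steps with $\bar a_k=0$ and let $t_k=\sum_{j<k}\bar a_j$. Regard $x$ and $u=T(x)$ as step functions, constant on the cells $[t_k,t_{k+1})$, $0\le k\le n$, and zero elsewhere. For a sequence $z$ let $\|z\|_*^2=\varepsilon\sum_{k\le n}\bar a_k\|z_k\|^2$. By (A2)(b),
\[
\|z\|_*^2\le\|z\|_a^2\le\sum_{k\le n}\bar a_k\|z_k\|^2 .
\]
Put $Z=\max\{[x],\|x\|_*\}$, which is finite. By \eqref{lattice} and $\|x\|_{L^2}^2=\|x\|_*^2/\varepsilon$,
\[
D_h(u)\le\beta^2Z^2\min\{1,4/(\varepsilon h)\}.
\]

Let $f(t)=\int_0^1u(t+s)\d s$ and $e=u-f$. Then $\|e\|_{L^2}^2\le\int_0^1sD_s(u)\d s\le\beta^2Z^2$. We have $D_h(f)\le D_h(u)$ by convexity, and $D_h(f)\le hD_1(u)$ because $f'=\Delta_1u$. Therefore
\[
\int_0^\infty\sqrt{D_h(f)}\,\frac{\mathrm dh}h\le\beta Z\Big(2+\log\frac1\varepsilon+4\Big),
\]
where the three terms come from $h<1$, $1\le h\le1/\varepsilon$ and $h>1/\varepsilon$.

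For each component choose increasing times $t_{ij}$, and let $b_{ij}=f_i(t_{i,j+1})-f_i(t_{ij})$. Let $g_i$ equal $b_{ij}$ on $[t_{ij},t_{i,j+1})$ and vanish elsewhere. Then $\int\langle g,\mathrm df\rangle=\sum b_{ij}^2$. An increasing sequence of times enters and leaves each of these intervals at most once, so $D_h(g)\le[g]^2\le4\sum b_{ij}^2$. Applying Lemma \ref{fourier} and taking the supremum over the times gives
\[
[f]\le\frac2\pi\beta Z\Big(\log\frac1\varepsilon+6\Big).
\]

Let $\bar f_k$ and $\bar e_k$, $0\le k\le n$, be the averages of $f$ and $e$ over the cells, so that $u_k=\bar f_k+\bar e_k$. By convexity,
\[
[\bar f]\le[f],\qquad\|\bar f\|_*\le\sqrt\varepsilon\,\|f\|_{L^2}\le\beta Z,\qquad\|\bar e\|_a\le\beta Z .
\]
The noise-free recursion reads $x=w+\Phi\bar f+\Phi\bar e$, where $w_k(i)=x_0(i)\prod_{j<k}(1-a_j(i))$. Each component of $w$ jumps to $x_0(i)$ and then returns monotonically to zero, so $[w]\le\sqrt2\|x_0\|$. Summing $w_{k+1}(i)^2\le(1-a_k(i))w_k(i)^2$ gives $\|w\|_a\le\|x_0\|$. Lemma \ref{filter} now yields
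\begin{align*}
[x]&\le\sqrt2\|x_0\|+[f]+2\beta Z,\\
\|x\|_*&\le\|w\|_a+\|\bar f\|_*+\|\Phi\bar f-\bar f\|_a+\|\Phi\bar e\|_a\le\|x_0\|+[f]+2\beta Z .
\end{align*}
Thus $Z\le\sqrt2\|x_0\|+qZ$, where
\[
q=\beta\Big(\frac2\pi\log\frac1\varepsilon+\frac{12}\pi+2\Big).
\]
Since $12/\pi+2<6$, condition \eqref{C2} gives $q<1$. We may take $C_3=\sqrt2/(1-q)$. \hfill$\square$

\end{document}
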